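# A Short Proof of the Training Error Bound for Underparameterized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin Xavier, Chamoin and Fribourg bounded the training error of a one-hidden layer ReLU network by a geometrically decaying term plus a constant, the component of the error in the nullspace of the Neural Tangent Kernel (NTK). We give a short, self-contained proof of this bound for their discrete error dynamics. The proof uses only that the NTK matrix is positive semi-definite and takes finitely many values. It requires a fixed step size $\eta<2/L$, where $L$ bounds the NTK eigenvalues along the run. It needs no gradient flow, no strong convexity and no convergence of the weights. The rate constant may depend on $\eta$ when $\eta>1/L$. Examples show that this dependence is unavoidable, and that $L$ must also bound the eigenvalues at iterates lying on a kink of the ReLU.

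## I. INTRODUCTION

When the NTK matrix [2] stays positive definite, Gradient Descent (GD) drives the training error to $0$ at a linear rate [3], [4]. With fewer parameters than data, the matrix is singular. For this case, Theorem 3 of Martin Xavier et al. [1] splits the error $\tilde v_k$ into a component $\tilde v^1_k$ in the range of the NTK matrix and a component $\tilde v^2_k$ in its nullspace. It asserts that, for some $\alpha>0$, some $k_0$ and all $k\ge k_0$:

$$\|\tilde v_k\|^2\le(1-\alpha\eta)^{2(k-k_0)}\|\tilde v^1_{k_0}\|^2+\|\tilde v^2_{k_0}\|^2. \tag{1}$$

In [1], $k_0$ is a time after which the spectrum has settled. We choose instead **the index at which $\|\tilde v^2_k\|$ is largest**. Inequality (1) then follows from Pythagoras' theorem, and it only remains to check that this index exists.

### Contribution

1. We prove (1) for the error recursion of [1], for every fixed $\eta<2/L$, where $L$ bounds the NTK eigenvalues along the run (Theorem 1). The assumptions C1, C2' and C3 of [1] are not needed. The formulation of [1] follows (Corollary 1).
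2. We show that two points in that formulation must be read with care: $\alpha$ is chosen after $\eta$, and $L$ also controls iterates on a kink. The statement fails if either is dropped (Examples 2 and 3).
3. We prove (1) for the exact residual of the network as well, when in addition C1 and C3 hold and the iterates eventually avoid the kinks (Proposition 1).

### Comparison with related work

The proof in [1] starts from a theorem of Jerray et al. [4], by which GD approaches the gradient flow under local strong convexity. It transfers the spectrum of the flow to the iterates, separates the eigenvalues into two clusters, and runs one recursion on each component of the error. Our proof replaces these steps by a single scalar recursion and imports no convergence theorem. It also covers a nullspace that keeps moving, in which case the two recursions of [1] can fail (Example 1).

The matrices that propagate the error are paracontractions in the sense of Nelson and Neumann [5]. Convergence of products drawn from a finite set of such maps is classical: see Amemiya and Ando [6], Elsner et al. [7], and, for summability of the increments of relaxed projections, Güntürk and Thao [8]. The idea that the limit is fixed by every map used infinitely often comes from this literature, although we invoke none of its results. Freezing the activation pattern is also a standard device (see, e.g., [9]). What we add is the choice of $k_0$ and the resulting proof of (1).

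## II. PRELIMINARIES

### A. Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\lambda_{\max}$ for the largest eigenvalue, $\mathbb I$ for an indicator, and $\sigma(z)=\max\{z,0\}$. As in [1], a tilde marks a time-discrete object.

### B. One-hidden Layer Neural Networks

Given data $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $1\le i\le n$, and fixed output weights $a_r\in\{-1,1\}$, the predictions and the loss are:

$$p_i(W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(w_r^\top x_i),\qquad \mathcal L(W)=\tfrac12\|p(W)-y\|^2 .$$

We regard $W=(w_1,\dots,w_m)$ as a vector of $\mathbb R^{md}$. Let $J[W]$ be the $n\times md$ matrix whose $(i,r)$ block is $m^{-1/2}a_r\,\mathbb I\{w_r^\top x_i\ge0\}\,x_i^\top$. Then $p(W)=J[W]\,W$, and the NTK matrix is $H[W]=J[W]J[W]^\top$.

These matrices depend on $W$ only through $mn$ indicators, so **they take finitely many values**. Let $\gamma>0$ be the smallest positive eigenvalue among all the matrices $H[W]$, with $\gamma=\infty$ if there is none.

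### C. Gradient Descent for Neural Networks

Put $J_k=J[\tilde W_k]$ and $H_k=H[\tilde W_k]$. With step size $\eta>0$, GD reads:

$$\tilde W_{k+1}=\tilde W_k-\eta J_k^\top\big(p(\tilde W_k)-y\big). \tag{2}$$

The discrete training error is defined in [1, Eq. (8)] by:

$$\tilde v_{k+1}=(I-\eta H_k)\tilde v_k,\qquad \tilde v_0=p(\tilde W_0)-y. \tag{3}$$

The step size condition of [1] is $\eta<2/L$, where $L$ is called the Lipschitz constant of the loss. As the loss grows quadratically, this must refer to its gradient. We take $L>0$ to be a Lipschitz constant of the gradient of each quadratic $\frac12\|J_kW-y\|^2$ on which (2) takes a step. Equivalently:

$$\lambda_{\max}(H_k)\le L\quad\text{for all }k. \tag{4}$$

Call $W$ *regular* if $w_r^\top x_i\ne0$ for all $r$ and all nonzero $x_i$. Near a regular point, $\mathcal L$ is quadratic with Hessian $J^\top J$, which has the same nonzero eigenvalues as $H$. At regular iterates, (4) therefore holds for any Lipschitz constant of $\nabla\mathcal L$.

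This is the typical case. Outside a finite set of step sizes, the finitely many affine maps in (2) are invertible. The initial points that lead to a non-regular iterate then lie in countably many hyperplanes, which a Gaussian initialization avoids almost surely.

For reference, the assumptions of [1] are the following, where $W(t)$ denotes the gradient flow.

*Assumption C1:* The iterates $\tilde W_k$ tend to a local minimizer $W^*$, and the gradients in (2) tend to $0$.

*Assumption C2':* For some $\lambda^*>0$ and $n_1+n_2=n$, every matrix $H[W(t)]$ has $n_1$ eigenvalues at least $\lambda^*$ and $n_2$ eigenvalues equal to $0$. The singular case studied in [1] is $n_2\ge1$.

*Assumption C3:* Each local minimizer has a neighborhood on which $\mathcal L$ is strongly convex.

## III. TRAINING ERROR

Let $\tilde v^1_k$ and $\tilde v^2_k$ be the orthogonal projections of $\tilde v_k$ on the range and on the nullspace of $H_k$.

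**Theorem 1:** Let $L$ satisfy (4), let $\eta<2/L$, and let

$$0<\alpha<\min\{\gamma,\ 1/\eta,\ 2/\eta-L\}. \tag{5}$$

Then there is $k_0$ such that the sequence (3) satisfies (1) for all $k\ge k_0$. In particular, $\limsup_k\|\tilde v_k\|\le\|\tilde v^2_{k_0}\|$.

*Proof:* Put $q=1-\alpha\eta\in(0,1)$. By (4) and (5), each positive eigenvalue $\lambda$ of $H_k$ satisfies $|1-\eta\lambda|\le q$. Pythagoras' theorem gives:

$$\|\tilde v_{k+1}\|^2\le q^2\|\tilde v^1_k\|^2+\|\tilde v^2_k\|^2=q^2\|\tilde v_k\|^2+(1-q^2)\|\tilde v^2_k\|^2. \tag{6}$$

Hence $\|\tilde v_k\|$ is nonincreasing, $b:=\sup_k\|\tilde v^2_k\|$ is finite, and:

$$\|\tilde v_{k+1}\|^2-b^2\le q^2\big(\|\tilde v_k\|^2-b^2\big). \tag{7}$$

If $b=\|\tilde v^2_{k_0}\|$ for some $k_0$, then $\|\tilde v_{k_0}\|^2-b^2=\|\tilde v^1_{k_0}\|^2$, and iterating (7) from $k_0$ gives (1).

Suppose that the supremum is not attained. Then $b=\limsup_k\|\tilde v^2_k\|\le\inf_k\|\tilde v_k\|$, so (6) and (7) yield:

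$$(1-q^2)\|\tilde v^1_k\|^2\le\|\tilde v_k\|^2-\|\tilde v_{k+1}\|^2\le\|\tilde v_k\|^2-b^2\le q^{2k}\|\tilde v_0\|^2 .$$

The increments $-\eta H_k\tilde v_k=-\eta H_k\tilde v^1_k$ are thus summable. So $\tilde v_k$ has a limit $z$, with $\|z\|\ge b$ and $H_kz\to0$. Since $H_k$ takes finitely many values, $H_kz=0$ for all large $k$. From then on, $\langle\tilde v_k,z\rangle$ is constant by (3), and so equals its limit:

$$\|z\|^2=\langle\tilde v_k,z\rangle=\langle\tilde v^2_k,z\rangle\le\|\tilde v^2_k\|\,\|z\|.$$

Therefore $\|\tilde v^2_k\|\ge\|z\|\ge b$, a contradiction. ∎

*Remark 1:* For $\eta\le1/L$, any $\alpha\in(0,\min\{\gamma,L\})$ is admissible, independently of $\eta$. The theorem also applies to every tail of (3), so $k_0$ can be taken as large as desired.

The proof in [1] separates the eigenvalues in $[\alpha,\infty)$ from those in $[0,\alpha)$. Since $\alpha<\gamma$, this is exactly our decomposition. The statement in [1] labels the two spaces by their dimensions $n_1$ and $n_2$, and this version follows as well.

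**Corollary 1** (Theorem 3 of [1])**:** Assume C2' with $n_2\ge1$, let $L$ satisfy (4), and fix $\eta<2/L$. There are $\alpha\in(0,\lambda^*)$ with $\eta<1/\alpha$, an index $k_0$, and an orthonormal eigenbasis of $H_{k_0}$ ordered by decreasing eigenvalue, such that (1) holds with the projections on the first $n_1$ and the last $n_2$ basis vectors.

If C1 and C3 hold and the iterates are eventually regular, any such basis will do, and $n_2=0$ is also allowed.

*Proof:* Apply Theorem 1 with $\alpha<\lambda^*$. The right side of (1) equals $\|\tilde v_{k_0}\|^2-(1-q^{2(k-k_0)})\|\tilde v^1_{k_0}\|^2$, so it cannot decrease if the first projection gets shorter. This settles the case $n_1\le\operatorname{rank}H_{k_0}$, where the first $n_1$ vectors lie in the range.

Otherwise the split falls inside the nullspace, where the basis has to be chosen. Choose it so that $\tilde v^2_{k_0}$ is a multiple of the last vector. Both projections are then unchanged.

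Under the additional hypotheses, the Hessian $J_k^\top J_k$ is positive definite for large $k$. Thus $\operatorname{rank}H_k=md\ge\operatorname{rank}H[W(t)]=n_1$, and taking $k_0$ large puts us in the first case. ∎

*Remark 2:* Regular points are dense, so C1 and C3 together force $md\le n$. They cannot both hold in Example 1 of [1], where $md=30$ and $n=15$. Theorem 1 has no such restriction.

In the following examples, $m=d=1$, $a_1=1$ and $n=2$. In each, the loss is strongly convex, GD converges to its minimizer, and the gradient flow stays in $w>0$. Hence C1, C2' and C3 hold, with $n_1=n_2=1$.

*Example 1 (the nullspace can move forever):* Take inputs $(1,-1)$, $y=0$, $\tilde w_0=1$ and $\eta=3/2$. Then $\mathcal L=w^2/2$, $L=1$ and $\tilde w_k=(-1/2)^k$. The matrix $H_k$ alternates between $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$, and $\tilde v_k=((-1/2)^{\lceil k/2\rceil},0)$.

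Thus $\tilde v^2_k$ vanishes exactly for even $k$. The inequality $\|\tilde v^2_{k+1}\|\le\|\tilde v^2_k\|$ of [1, Eq. (21)] fails infinitely often, whereas Theorem 1 applies, with $k_0=1$.

*Example 2 ($\alpha$ must depend on $\eta$):* Take inputs $(1,-1)$, $y=(1,-1)$ and $\tilde w_0=3/2$. Then $\mathcal L=\frac12(w-1)^2+\frac12$ and $L=\lambda^*=1$. For every $\eta<2$, we have $H_k=\operatorname{diag}(1,0)$ and $\tilde v_k=(\frac12(1-\eta)^k,1)$.

For $1<\eta<1/\alpha$, inequality (1) requires $\eta-1\le1-\alpha\eta$. Given any $\alpha\in(0,1)$, it therefore fails on the nonempty interval $2/(1+\alpha)<\eta<\min\{2,1/\alpha\}$.

*Example 3 ($L$ must cover the kinks):* Take inputs $x=(4,-3)^\top$, $y=0$, $\tilde w_0=1$ and $\eta=1/9$. The loss is $8w^2$ for $w\ge0$ and $\frac92w^2$ for $w\le0$. Its gradient is $16$-Lipschitz, and $\eta<2/16$.

We find $\tilde w_1=-7/9$, $\tilde w_k=0$ for $k\ge2$, and $\tilde v_2=(-28/9,0)$. For $k\ge2$, the matrix $H_k=xx^\top$ has eigenvalue $25$. Each step multiplies the nonzero number $\langle\tilde v_k,x\rangle$ by $-16/9$, so (3) diverges. A Lipschitz bound on $\nabla\mathcal L$ alone thus cannot replace (4).

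## IV. EXACT RESIDUAL

The sequence (3) equals the residual $r_k=p(\tilde W_k)-y$ as long as the activation pattern does not change, but may differ from it afterwards. A similar choice of $k_0$ gives the bound for $r_k$. Let $r^1_k$ and $r^2_k$ be its projections on the range and on the nullspace of $H_k$.

**Proposition 1:** In addition to the hypotheses of Theorem 1, assume C1 and C3, and that the iterates are eventually regular. Then (1) holds for some $k_0$ with $r_k$ in place of $\tilde v_k$.

*Proof:* Put $r^*=p(W^*)-y$ and $e_k=\tilde W_k-W^*$. By C1 and the identity $p(\tilde W_k)=J_k\tilde W_k$, the sequences $J_k^\top r^*$ and $J_kW^*-p(W^*)$ tend to $0$. They take finitely many values, so they vanish from some index $k_1$ on. For $k\ge k_1$, we get $r_k=J_ke_k+r^*$ and:

$$r^1_k=J_ke_k,\qquad r^2_k=r^*,\qquad e_{k+1}=(I-\eta J_k^\top J_k)e_k .$$

For large $k$, the Hessian $J_k^\top J_k$ is positive definite by C3, so its spectrum lies in $[\gamma,L]$. By (5), the maximum of $|1-\eta\lambda|$ on this interval is less than $q=1-\alpha\eta$. Hence $q^{-k}\|r^1_k\|$ tends to $0$, and attains its maximum over $k\ge k_1$ at some $k_0$. For $k\ge k_0$, we have $\|r^1_k\|\le q^{k-k_0}\|r^1_{k_0}\|$ and $r^2_k=r^2_{k_0}$, which gives (1). ∎

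## V. CONCLUSION

Under the step size condition $\eta<2/L$ with (4), the bound of [1] follows from one scalar inequality, iterated from the index at which the nullspace component of the error peaks. That index exists because a ReLU network has finitely many activation patterns on a finite data set.

### Limitations and Future Work

As in [1], there is no a priori bound on $k_0$, and only the first layer is trained. The constant $\gamma$ may be small, although only the matrices met along the run matter in the proof. When both layers are trained, the NTK matrix can take infinitely many values, and the existence of the peak would need another argument.
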